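# The Optimal Privacy-Utility Ratio of First-Order Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much privacy a gradient method must spend per digit of accuracy. Consider any method that minimizes a function with condition number $\kappa$ in $d$ dimensions from at most $d/2$ gradient queries. We show that, to reach relative error $\alpha$, its iterates must carry $\Omega(d\sqrt\kappa\log(1/\alpha))$ bits of information about the objective. The method may see exact gradients and process them in any way. Hence, when per-record gradients are comparable to the full gradient, the optimal zero-concentrated privacy budget for releasing the iterates is $\Theta(d\sqrt\kappa\log(1/\alpha)/N^2)$ for $N$ records. It is attained by momentum with noise proportional to the gradient norm.

We also study much longer runs. A constant-factor improvement leaks $\Omega(d\kappa^{1/3})$ bits even with a nearly exponential number of queries, and a new method attains this bound up to logarithmic factors.

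## 1 Introduction

Private training spends a finite budget over a sequence of gradient steps. Many techniques aim to make that budget last longer, including noise schedules, adaptive clipping, preconditioning and correlated noise. They are usually compared with each other, because the answer to a more basic question is missing: *how much progress can a unit of privacy buy?*

For differentially private empirical risk minimization with a global Lipschitz bound, worst-case optimal rates are known (Bassily et al., 2014). Adaptive methods target a more favorable situation, in which the gradients shrink during training and the noise can shrink with them. Fay et al. (2023) proposed choosing each step of gradient descent to minimize its *privacy-utility ratio*, the privacy cost divided by the expected improvement. They obtained the noise level $\sigma_t=\|\nabla F(\theta_t)\|/\sqrt d$ and showed that it preserves linear convergence. They left other algorithms and longer planning horizons to future work.

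When the sensitivity also scales with the gradient norm, this schedule costs order $d\kappa/N^2$ per digit of accuracy. Packing arguments give a lower bound of only $d/N^2$. Classical iteration bounds do not close this gap, since a method can take many steps that are each very noisy and very cheap. In this work, we optimize the ratio over entire runs of arbitrary first-order methods. We make the following contributions:

1. We prove that the classical lower bound $e^{-O(T/\sqrt\kappa)}$ remains true when the number of iterations $T$ is replaced by the *information in the iterates per dimension*, for all $T\le d/2$.

2. We deduce the optimal privacy-utility trade-off for such methods, up to constants in the exponent. The noise level of Fay et al. is optimal once it is combined with momentum.

3. We show that a polynomial dependence on $\kappa$ persists up to nearly exponential horizons. The optimal exponent for the information then drops from $1/2$ to $1/3$.

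Section 2 collects definitions. Section 3 presents the results, which are summarized in Tables 1 and 2. Section 4 discusses their scope, and Section 5 covers related work. All proofs are in Appendix A.

## 2 Background

Throughout, $c$ and $C$ denote positive constants whose values may change between occurrences. Logarithms are natural.

**Convex optimization** We measure progress relative to the origin and write $F^*$ for the minimum of $F$.

**Definition 1** (Function class). *$\mathcal F(\mu,M,\Delta)$ is the set of $\mu$-strongly convex functions $F:\mathbb R^d\to\mathbb R$ with $M$-Lipschitz gradient and $F(0)-F^*\le\Delta$. Its condition number is $\kappa=M/\mu\geq 2$.*

**Differential privacy** Two datasets are neighbors if they differ in one record.

**Definition 2** (Zero-concentrated differential privacy; Bun & Steinke, 2016). *A mechanism is $\rho$-zCDP if, for every $a>1$, the Rényi divergence of order $a$ between its outputs on neighboring datasets is at most $a\rho$.*

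We use three facts from Bun & Steinke (2016). Adding $\mathcal N(0,\sigma^2I)$ to a statistic with sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP. Budgets add under adaptive composition. For datasets that differ in $K$ records, the guarantee becomes $K^2\rho$.

**Information** Let $P$ be the joint law of $(X,Y)$, and let $P_0$ be the product of its marginals. The mutual information $I(X;Y)=\mathrm{KL}(P\|P_0)$ satisfies, for every bounded $\varphi$ and every event $H$,

$$\mathbb E_P[\varphi]\le I(X;Y)+\log\mathbb E_{P_0}[e^\varphi],\qquad P(H)\log\frac1{P_0(H)}\le I(X;Y)+\log2. \tag{1}$$

| | Budget $\rho$, in units of $B^2/N^2$ |
|---|---|
| Schedule of Fay et al. (2023), with known gradient norms | $O(d\kappa\log(1/\alpha))$ |
| Packing lower bound | $\Omega(d\log(1/\alpha))$ |
| Our lower bound, $T\le d/2$ | $\Omega(d\sqrt\kappa\log(1/\alpha))$ |
| Our upper bound | $O(d\sqrt\kappa\log(1/\alpha))$ |

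Table 1: Budget needed to reach excess risk $\alpha\Delta$ with private iterates, for small $\alpha$. The constant $B$ is introduced in Definition 4.

| Number of queries | Information in the iterates |
|---|---|
| $C\sqrt\kappa\le T\le d/2$ | $\Theta(d\sqrt\kappa)$ |
| $d^{C(\kappa+\log d)}\le T\le\exp(cd/\kappa^{4/3})$ | $\Omega(d\kappa^{1/3})$ and $O(d\kappa^{1/3}\log^2\kappa)$ |
| $T\ge(C\kappa)^{d/2}$ | $O(d\log\kappa)$ |

Table 2: Least information needed to reach excess risk $\alpha\Delta$, for a small constant $\alpha$, large $\kappa$ and $d\ge\kappa^3$.

## 3 Optimizing the Privacy-Utility Ratio over All Methods

We want to minimize the empirical risk $F(\theta)=\frac1N\sum_nf(\theta;x_n)$ with the following kind of algorithm.

**Definition 3** (First-order method). *A first-order method chooses points $\theta_1,\dots,\theta_T$ in sequence and outputs $\theta_T$. After choosing $\theta_t$, it receives $f(\theta_t;x_n)$ and $\nabla f(\theta_t;x_n)$ exactly, for every $n$. Each point is an arbitrary measurable function of the earlier answers and a random seed. The method is $\rho$-zCDP if the trajectory $\Theta=(\theta_1,\dots,\theta_T)$ is.*

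Privacy of the trajectory is what composition provides, and it is the guarantee proved by Fay et al. The definition does not restrict the noise distribution, the clipping rule, the internal memory or the computation.

Privacy must hold on all datasets. We measure utility on datasets whose sensitivity scales with the gradient norm.

**Definition 4** (Strong growth; Schmidt & Le Roux, 2013). *Let $1\le B\le N$. A dataset has $B$-strong growth if $\|\nabla f(\theta;x_n)\|\le B\|\nabla F(\theta)\|$ for all $\theta$ and $n$.*

### 3.1 Main Idea

A query helps to the extent that it is aligned with the current residual of the problem. For a random least-squares objective, a query whose squared cosine with the residual is $u_t$ removes only a fraction $O(u_t/\sqrt\kappa)$ of the error.

Alignment is also evidence of leakage. A trajectory that is independent of the objective has $u_t\approx1/d$ at every step. Achieving more requires about $d\,u_t$ bits, and the cost recurs because each query replaces the part of the residual that it touches with fresh randomness. The same sum $\sum_tu_t$ thus bounds utility from above and privacy cost from below.

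### 3.2 Privacy cost

Suppose that $F$ is random and a method is run on its values and gradients. We call $\mathcal I=I(F;\Theta)$ the *leakage* of the method. A standard group-privacy argument relates it to the budget.

**Lemma 1.** *Let $K=\lceil N/B\rceil$. Let $D_F$ be the dataset in which $K$ records have loss $(N/K)F$ and the others have loss zero. Then $D_F$ has empirical risk $F$ and $B$-strong growth. On $D_F$, a $\rho$-zCDP method has $\mathcal I\le4N^2\rho/B^2$, and a method with $(\epsilon,0)$-DP trajectory has $\mathcal I\le2N\epsilon/B$.*

We will express the budget through

$$\tau=\frac{N^2\rho}{B^2d}.$$

Up to a constant, this is the number of steps with noise level $\|\nabla F(\theta_t)\|/\sqrt d$ that the budget pays for.

### 3.3 Short horizons

Our main result bounds the progress of any method by its leakage.

**Proposition 1** (Short-horizon lower bound). *Let $\kappa\ge10^6$ and $d\ge\sqrt\kappa$. There is a distribution on quadratics in $\mathcal F(\mu,M,\Delta)$ such that every first-order method with $T\le d/2$ satisfies, with probability at least $2/3$,*

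$$F(\theta_T)-F^*\ \ge\ c\,\Delta\exp\left(-\frac{C\,\mathcal I}{d\sqrt\kappa}\right). \tag{2}$$

**Corollary 1** (Privacy-utility lower bound). *Fix a $\rho$-zCDP first-order method with $T\le d/2$. In each case below, there is a dataset of convex quadratic losses with $B$-strong growth on which the bound holds with probability at least $2/3$.*

*(a) If $\kappa\ge10^6$ and $d\ge\sqrt\kappa$, the dataset has $F\in\mathcal F(\mu,M,\Delta)$ and*
$$F(\theta_T)-F^*\ge c\,\Delta\,e^{-C\tau/\sqrt\kappa}.$$

*(b) If $1\le\tau\le d/1000$, the dataset has $M$-smooth $F$ with a minimizer of norm at most $R$, and*
$$F(\theta_T)-F^*\ge cMR^2/\tau^2.$$

Three points deserve comment:

- These are the classical bounds for noise-free methods with $\tau$ iterations. Spreading the budget over many noisier steps cannot improve on them.

- The result also bounds communication. If the query points are determined by shared randomness and $L$ transmitted bits, then $\mathcal I\le L\log2$. Equation 2 therefore applies to every such gradient compression scheme, including randomized schemes with error feedback.

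- The restriction on $T$ is tight for quadratics up to a factor of about two. Any $d+1$ affinely independent, fixed queries determine a quadratic and leak nothing.

For the matching upper bound, we add momentum to the schedule of Fay et al. Starting from $x_0=z_0=0$, with $\beta=1/\sqrt{8\kappa}$ and a gradient estimate $g_t$ at $y_t$, let

$$y_t=\frac{x_t+\beta z_t}{1+\beta},\qquad x_{t+1}=y_t-\frac{g_t}{2M},\qquad z_{t+1}=(1-\beta)z_t+\beta y_t-\frac\beta\mu g_t. \tag{3}$$

Such iterations are known to tolerate noise proportional to the gradient (Vaswani et al., 2019; Gupta et al., 2024). We need the following version, where $\theta^*$ is the minimizer.

**Lemma 2.** *Let $\Psi_t=F(x_t)-F^*+\frac\mu2\|z_t-\theta^*\|^2$. Suppose that, given the past, $\mathbb E[g_t]=\nabla F(y_t)$ and $\mathbb E\|g_t\|^2\le2\|\nabla F(y_t)\|^2$. Then, given the past,*

$$\mathbb E[\Psi_{t+1}]\le(1-\beta)\Psi_t-\frac{\|\nabla F(y_t)\|^2}{8M}.$$

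The gradient norm can be estimated privately at the same cost as releasing the gradient. This gives an algorithm that needs no oracle for it.

**Proposition 2** (Matching upper bound). *Let $0<\alpha\le1/2$ and $d\ge C\log^2(\kappa/\alpha)$. There is a first-order method with $T\le C\sqrt\kappa\log(1/\alpha)$ that is $\rho$-zCDP for*

$$\rho=C\,\frac{B^2d\sqrt\kappa}{N^2}\log\frac1\alpha.$$

*On every dataset with $B$-strong growth and $F\in\mathcal F(\mu,M,\Delta)$, it achieves $F(\theta_T)-F^*\le\alpha\Delta$ with probability at least $3/4$.*

### 3.4 Long horizons

A general convex function cannot be learned from $d+1$ queries. The next bound survives a nearly exponential number of them.

**Proposition 3** (Long-horizon lower bound). *Let $\kappa\ge C$ and $d\ge C\kappa^{4/3}\log\kappa$. There is a distribution on $\mathcal F(\mu,M,\Delta)$ with the following property. If a first-order method with $T\le\exp(cd/\kappa^{4/3})$ achieves $F(\theta_T)-F^*\le\Delta/2$ with probability at least $1/2$, then*

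$$\mathcal I\ge c\,d\,\kappa^{1/3}.$$

By Lemma 1, halving the excess risk then requires $\rho\ge cB^2d\kappa^{1/3}/N^2$. The smaller exponent is the correct one for leakage.

**Proposition 4** (Long-horizon upper bound). *Fix $\alpha\in(0,1)$. There is a first-order method that achieves $F(\theta_T)-F^*\le\alpha\Delta$ with probability at least $3/4$ for every $F\in\mathcal F(\mu,M,\Delta)$. For every distribution on this class, it satisfies*

$$\mathcal I\le C\,d\,\kappa^{1/3}\log^2\kappa,\qquad T\le(\kappa d)^{C(\kappa+\log d)},$$

*where $C$ depends only on $\alpha$.*

This method keeps its true iterates hidden and reveals only heavily perturbed copies. Additional random queries around a copy leak nothing further, and the method uses them to cancel the effect of the perturbation.

Finally, one can query a fixed net of $(1+2\sqrt{\kappa/\alpha})^d$ points and output the best one. Only the index of that point leaks, which gives the last row of Table 2.

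## 4 Discussion and Future Work

We have shown that, for horizons up to $d/2$, the optimal privacy cost per digit is $\Theta(B^2d\sqrt\kappa/N^2)$. In the worst case over this class, no choice of noise, clipping or preconditioner improves on it by more than a constant.

The cost comes from revealing the trajectory. If all records are identical, one can minimize each loss separately in secret. Privately averaging the minimizers, with geometrically shrinking clipping radii, then costs $O(d/N^2)$ per digit. On these datasets, hiding the iterates saves a factor $\sqrt\kappa$ over every short-horizon method that reveals them.

Our lower bounds concern zCDP and pure DP. They do not cover $(\epsilon,\delta)$-DP with non-negligible $\delta$, under which a value shared by many records can be released exactly.

Two questions remain open. We do not know the optimal leakage between the first two rows of Table 2. We also do not know whether the leakage in Proposition 4 can be matched by a zCDP method on all datasets with strong growth.

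## 5 Related Work

**Adaptive noise** Fay et al. (2023) introduce the privacy-utility ratio and optimize it one gradient step at a time. Hendrikx et al. (2024) prove privacy of norm-dependent Gaussian noise under a relative sensitivity condition and apply it to unaccelerated gradient descent. Andrew et al. (2021) adapt the clipping threshold privately, and Asi et al. (2022) study private rates under interpolation. Proposition 2 combines such scale adaptation with the known accelerated methods cited above. Our main contributions are Propositions 1, 3 and 4.

**Information constraints** The closest work is that of Menart & Nikolov (2025). They prove query lower bounds for *non-smooth* losses whose gradients pass through a private or bit-limited oracle. They also bound the number of per-record gradients needed for smooth losses. We instead bound the information in the iterates themselves, in terms of the condition number.

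Tsitsiklis & Luo (1987) give a communication lower bound of order $d\log(1/\alpha)$. Lin et al. (2022) show that very low bit rates suffice when gradients are evaluated at points that are not communicated, a case that Proposition 1 does not constrain. The bounds of He et al. (2023) depend on $\kappa$, but concern linear-spanning algorithms and worst-case compressors. We are not aware of an earlier lower bound of order $d\sqrt\kappa$ for arbitrary randomized encodings.

**Techniques** Adaptive Schur complements of Wishart matrices were used for query lower bounds by Braverman et al. (2020). The new step in Proposition 1 is to make the alignment with the residual a test statistic for leakage. Proposition 3 combines the chain of Nemirovski (1994) with a wall in the spirit of Bubeck et al. (2019). Proposition 4 uses accelerated proximal steps (Güler, 1992). Its estimator is related to the reweighted queries of Carmon et al. (2023), which handle arbitrary offsets comparable to the *per-coordinate* smoothing scale. We handle random offsets that are larger by a factor of order $\sqrt d$.

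## A Proofs

By rescaling the argument and the value of $F$, it suffices to prove each lower bound for one triple $(\mu,M,\Delta)$ with $M/\mu=\kappa$.

### A.1 Lemma 1

*Proof.* Strong growth holds because $N/K\le B$. Let $P_F$ be the law of $\Theta$ on $D_F$, and let $F'$ be an independent copy of $F$. By convexity of the divergence, $\mathcal I\le\mathbb E\,\mathrm{KL}(P_F\|P_{F'})$. The two datasets differ in at most $K\le2N/B$ records. Group privacy bounds the divergence by $K^2\rho$ and by $K\epsilon$, respectively. $\square$

### A.2 Proposition 1

We use two standard facts (Muirhead, 1982, Section 3.2). Let $S$ be a standard Wishart matrix with $\nu$ degrees of freedom on a space $V$ of dimension at most $\nu$, and let $q\in V$ be a fixed unit vector.

- **(W1)** We have $Sq=\gamma q+\sqrt\gamma\,\zeta$, where $\gamma\sim\chi^2_\nu$ and $\zeta$ is standard Gaussian on $V\cap q^\perp$. The Schur complement $S-Sqq^\top S/\gamma$ is standard Wishart on $V\cap q^\perp$ with $\nu-1$ degrees of freedom. It is independent of $\gamma$ and $\zeta$, which are independent of each other.
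- **(W2)** We have $1/(q^\top S^{-1}q)\sim\chi^2_{\nu-\dim V+1}$.

*Proof.* **The distribution.** Let $m=\lceil34d/\sqrt\kappa\rceil$ and $n=d+m$, so that $m\ge34$ and $n\le2d$. Let $X\in\mathbb R^{n\times d}$ have independent standard Gaussian entries, and let $b$ be an independent uniform unit vector. Set

$$A=X^\top X,\qquad F(\theta)=\tfrac12\theta^\top A\theta-b^\top\theta.$$

Take $M=9n$, $\mu=M/\kappa$ and $\Delta=10/(m-1)$. Let $E$ be the event that $F\in\mathcal F(\mu,M,\Delta)$.

We have $\|X\|\le3\sqrt n$ except with probability $e^{-n/2}$. By Halko et al. (2011, Proposition A.3), the smallest singular value satisfies

$$\Pr[s_{\min}(X)\le y]\le\big(e\sqrt n\,y/(m+1)\big)^{m+1}.$$

For $y=\sqrt\mu$, this is at most $2^{-m}$. By (W2), $F(0)-F^*=\frac12b^\top A^{-1}b$ has mean $\Delta/20$. Hence $\Pr[E]\ge0.94$.

The hard distribution is the law of $F$ given $E$. We analyze the unconditioned law until the last step.

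**The residual.** Orthonormalize $\theta_1,\dots,\theta_T$ into $q_1,\dots,q_T$. If $\theta_t$ adds no new direction, choose $q_t$ by a fixed rule. Thus $q_t$ is a function of $\theta_1,\dots,\theta_t$, and $\theta_t\in U_t=\mathrm{span}(q_1,\dots,q_t)$. Writing $A$ and $b$ in blocks with respect to $U_t\oplus U_t^\perp$, define

$$S_t=A_{22}-A_{21}A_{11}^{-1}A_{12},\qquad r_t=b_2-A_{21}A_{11}^{-1}b_1,$$

with $S_0=A$ and $r_0=b$. Block inversion gives $b^\top A^{-1}b=b_1^\top A_{11}^{-1}b_1+r_t^\top S_t^{-1}r_t$. Therefore

$$F(\theta_T)-F^*\ge\min_{U_T}F-F^*=\tfrac12r_T^\top S_T^{-1}r_T=:e_T. \tag{4}$$

Schur complements can be taken one direction at a time. So $S_t$ is the Schur complement of $S_{t-1}$ along $q_t$, and

$$r_t=r_{t-1}-\frac{\langle q_t,r_{t-1}\rangle}{q_t^\top S_{t-1}q_t}S_{t-1}q_t. \tag{5}$$

Let $\mathcal G_t$ be generated by the seed, $b$ and $Aq_1,\dots,Aq_t$. It determines the first $t$ answers, as well as $q_{t+1}$ and $r_t$. Given $\mathcal G_{t-1}$, observing $Aq_t$ is equivalent to observing $S_{t-1}q_t$. By (W1) and induction, $S_t$ given $\mathcal G_t$ is standard Wishart on $U_t^\perp$ with $n-t$ degrees of freedom.

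The residuals are almost surely nonzero. Define the $\mathcal G_{t-1}$-measurable alignment

$$u_t=\langle q_t,r_{t-1}\rangle^2/\|r_{t-1}\|^2.$$

**Progress requires alignment.** Let $p=d-t$ and $\nu=n-t+1$. By (W1) and Equation 5, the conditional law of $r_t/\|r_{t-1}\|$ given $\mathcal G_{t-1}$ is that of $a+\sqrt{u_t/\gamma}\,\zeta$. Here $\|a\|^2=1-u_t$, $\gamma\sim\chi^2_\nu$, and $\zeta$ is an independent $p$-dimensional standard Gaussian.

For $s>0$, the Gaussian Laplace transform and the substitution $v=y/(1+2ys)$ give

$$
\begin{aligned}
\mathbb E\frac1{\|a+\sqrt s\zeta\|^2}&=\int_0^\infty(1+2ys)^{-p/2}e^{-y\|a\|^2/(1+2ys)}\,dy\\
&=\int_0^{1/(2s)}(1-2vs)^{p/2-2}e^{-v\|a\|^2}\,dv\ \le\ \frac1{\|a\|^2+(p-4)s}.
\end{aligned}
$$

With $s=u_t/\gamma$, the last expression is concave in $\gamma$. Jensen's inequality yields

$$\mathbb E\left[\frac{\|r_{t-1}\|^2}{\|r_t\|^2}\,\Big|\,\mathcal G_{t-1}\right]\le\frac1{1-u_t(m+5)/\nu}\le\frac1{1-\eta u_t},\qquad\eta=\frac{80}{\sqrt\kappa}.$$

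The second inequality uses $\nu\ge d/2$ and $d\ge\sqrt\kappa$. Hence $\|r_t\|^{-2}\prod_{j\le t}(1-\eta u_j)$ is a supermartingale that starts at one.

By (W2), $\mathbb E[1/e_T\mid\mathcal G_T]=2(m+1)/\|r_T\|^2$. Markov's inequality shows that, with probability at least $0.95$,

$$e_T\ge\frac{\prod_t(1-\eta u_t)}{40(m+1)}\ge\frac\Delta{500}\exp\Big(-2\eta\sum_tu_t\Big), \tag{6}$$

where we used $\eta\le1/2$.

**Alignment requires information.** The sum $\sum_tu_t$ is a function of $(F,\Theta)$. Fix a deterministic trajectory, and draw $F$ from the unconditioned law.

Let $O$ be an orthogonal map that fixes $U_{t-1}$ pointwise. Replacing $(A,b)$ by $(OAO^\top,Ob)$ preserves their law. It also preserves $u_1,\dots,u_{t-1}$ and sends $r_{t-1}$ to $Or_{t-1}$. Given $u_1,\dots,u_{t-1}$, the direction of $r_{t-1}$ is therefore uniform in $U_{t-1}^\perp$.

A squared coordinate $u$ of a uniform unit vector in $\mathbb R^k$ has moments $(2j-1)!!/\big(k(k+2)\cdots(k+2j-2)\big)$. The moments of $ku$ are thus at most those of $\chi^2_1$, and $\mathbb E\,e^{ku/4}\le\sqrt2$. Since $\dim U_{t-1}^\perp\ge d/2$, iterated conditioning gives

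$$\mathbb E\exp\Big(\frac d8\sum_tu_t\Big)\le2^{T/2} \tag{7}$$

for every deterministic trajectory.

**Conclusion.** Now condition on $E$. This increases the left side of Equation 7 by a factor of at most $1/0.94$. Equation 1 then gives, for the actual trajectory,

$$\mathbb E\Big[\sum_tu_t\,\Big|\,E\Big]\le\frac8d\Big(\mathcal I+\frac T2\log2+\log\frac1{0.94}\Big)\le\frac{8\mathcal I}d+2.$$

So $\sum_tu_t\le32\mathcal I/d+8$ with conditional probability at least $3/4$. Equation 6 fails with conditional probability at most $0.06$. Combining these two events with Equation 4 proves the claim. $\square$

### A.3 Corollary 1

*Proof.* Run the method on $D_F$, with $F$ drawn as in Proposition 1. Lemma 1 gives $\mathcal I\le4d\tau$, and averaging over $F$ proves (a).

For (b), apply (a) with $\kappa=10^6\tau^2$, $\mu=M/\kappa$ and $\Delta=\mu R^2/2$. Strong convexity gives $\|\theta^*\|\le R$. $\square$

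### A.4 Lemma 2

*Proof.* Write $G=\nabla F(y_t)$. Smoothness gives $\mathbb EF(x_{t+1})\le F(y_t)-\|G\|^2/(4M)$. Using convexity of the squared norm and the identity $\beta(z_t-y_t)=y_t-x_t$, we also have

$$
\begin{aligned}
\tfrac\mu2\mathbb E\|z_{t+1}-\theta^*\|^2\le{}&(1-\beta)\tfrac\mu2\|z_t-\theta^*\|^2+\beta\Big(\tfrac\mu2\|y_t-\theta^*\|^2-\langle G,y_t-\theta^*\rangle\Big)\\
&+(1-\beta)\langle G,x_t-y_t\rangle+\tfrac{\beta^2}\mu\|G\|^2.
\end{aligned}
$$

By strong convexity, the expression in large parentheses is at most $F^*-F(y_t)$. By convexity, $\langle G,x_t-y_t\rangle\le F(x_t)-F(y_t)$. Add the two bounds and use $\beta^2/\mu=1/(8M)$. $\square$

### A.5 Proposition 2

*Proof.* **The method.** Run $S=\lceil\sqrt{8\kappa}\log(20/\alpha)\rceil$ steps of Equation 3 and output $x_S$. Let $\ell_i=2^{-i}\sqrt{160M\Delta}$, and let $J=O(\log(\kappa/\alpha))$ be the first index with $2\ell_J\le\sqrt{2\mu\alpha\Delta}$. At $y_t$, let $\bar g_i$ be the average of the per-record gradients after clipping each to norm $4B\ell_i$.

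For $i=0,\dots,J$ in turn, release $\|\bar g_i\|/\ell_i+\mathcal N(0,(J+1)/d)$, and stop at the first value that is at least $3/2$. If there is no such value, terminate and output $y_t$. Otherwise, release

$$g_t=\bar g_i+\mathcal N\big(0,(\ell_i^2/d)I\big).$$

**Privacy.** The statistic $\bar g_i/\ell_i$ has sensitivity $8B/N$. In each step, the scan and the release of $g_t$ therefore each cost at most $32B^2d/N^2$. The trajectory is a function of the released values, so it is $64B^2dS/N^2$-zCDP.

**Utility.** All scalar noise variables have magnitude at most $1/2$, except with probability $2S(J+1)e^{-d/(8(J+1))}\le1/20$. Fix such values, and suppose that $G=\nabla F(y_t)$ satisfies $\|G\|\le\ell_0$.

While $\|G\|\le4\ell_i$, strong growth implies that no clipping occurs. The scan cannot stop when $\|G\|/\ell_i<1$, and it must stop once this ratio reaches $[2,4)$. There are thus two cases:

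- The scan stops with $\ell_i\le\|G\|<4\ell_i$. Then $g_t$ satisfies the conditions of Lemma 2.
- The scan never stops. Then $\|G\|<2\ell_J$, so $F(y_t)-F^*\le\|G\|^2/(2\mu)\le\alpha\Delta$.

For the analysis, continue the run with exact gradients once it terminates early or meets a gradient of norm above $\ell_0$. Lemma 2 and $\Psi_0\le2\Delta$ give

$$\mathbb E\sum_t\|\nabla F(y_t)\|^2\le16M\Delta=\ell_0^2/10,\qquad\mathbb E\,\Psi_S\le\alpha\Delta/10.$$

By Markov's inequality, the total failure probability is at most $1/20+1/10+1/10$. $\square$

### A.6 Proposition 3

We use the smoothed maximum $\operatorname{smax}(u)=\max_p\{\langle p,u\rangle-\frac12\|p\|^2\}$, where $p$ ranges over the probability simplex. It is convex, nondecreasing and $1$-smooth, and it lies in $[\max u-\frac12,\max u]$.

Its gradient is the projection of $u$ onto the simplex. Hence a coordinate that is at least $1$ below the maximum has weight zero. Dropping such a coordinate changes neither the value nor the gradient.

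*Proof.* **The distribution.** Let $k=\lfloor(\kappa/61)^{1/3}\rfloor\ge3$ and $\delta=\mu=1/(20k^2)$. Draw a uniformly random orthonormal frame $v_1,\dots,v_k$. Let $\mathcal K$ be the set of $u$ with $\|u\|\le1$ and $|\langle u,v_j\rangle|\le\delta$ for all $j$. Define a chain $h$, a wall $w$, and the objective by

$$h(\theta)=\operatorname{smax}_{j\le k}\big(\langle v_j,\theta\rangle-3j\big),\qquad w(\theta)=\max_{u\in\mathcal K}\big\{\langle u,\theta\rangle-\tfrac12\|u\|^2\big\},$$

$$F(\theta)=k\operatorname{smax}\big(h(\theta)/k,\ w(\theta)-21\big)+\tfrac\mu2\|\theta\|^2.$$

Both $h$ and $w$ are convex, $1$-Lipschitz and $1$-smooth. By the chain rule, the first term of $F$ is convex and $3k$-smooth. So $F$ has condition number at most $61k^3\le\kappa$.

At the point $-20k\sum_jv_j$, we have $h\le-20k$ and $w\le1$, and the quadratic term equals $10k$. Thus $F^*\le-10k$, while $F(0)\le0$. By rotational symmetry, $\Delta:=F(0)-F^*$ does not depend on the frame.

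**Revealing the frame.** Let $P_j$ project onto the orthogonal complement of $v_1,\dots,v_j$. We say that $\theta$ *hits* $v_j$ if

$$|\langle v_j,\theta\rangle|>\|P_{j-1}\theta\|/25.$$

Start with the index $j=1$ and reveal $v_1$. Whenever a query hits $v_j$, increase $j$ by one and reveal the next vector, if there is one.

Consider a query $\theta$ made at index $j\le k$, and write $a_i=\langle v_i,\theta\rangle$ and $s=\|P_j\theta\|$. Call the query *typical* if $|a_i|\le\delta s$ for all $i>j$. We claim that a typical query can be answered using only the vectors revealed after it.

For the wall, let $u$ be the maximizer when the constraints with $i>j$ are dropped. The optimality conditions show that $P_ju$ is a multiple of $P_j\theta$. As $\|P_ju\|\le1$, typicality gives $u\in\mathcal K$. Hence $w$ and $\nabla w=u$ are determined by $v_1,\dots,v_j$. Testing the vector $P_j\theta/s$ also shows that $w\ge s-\frac12$.

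For the chain, we distinguish two cases.

- Suppose that $s\le24$. Then $|a_i|\le1/2$ for $i>j$, so the coordinates $i\ge j+2$ can be dropped. If $\theta$ hits $v_j$, then $v_{j+1}$ is revealed. Otherwise $|a_j|\le(|a_j|+24)/25$, so $|a_j|\le1$ and coordinate $j+1$ can be dropped as well.
- Suppose that $s>24$. If $\max_{i\le j}(a_i-3i)\ge\delta s+1$, all later coordinates can be dropped. Otherwise $h/k\le\delta s+1\le w-22$, and the whole chain can be dropped from $F$.

This proves the claim.

Now simulate the method by always answering according to these rules. In the simulation, the unrevealed vectors remain conditionally uniform in a space of dimension at least $d/2$. By concentration on the sphere, all queries are typical except with probability $2Tke^{-d\delta^2/4}\le0.1$. When they are all typical, the simulated run and the true run coincide.

**Success requires $k$ hits.** Suppose that all queries are typical and that the index never reaches $k+1$. Consider the last query.

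If $s>24$, the wall gives $F(\theta_T)\ge0$. If $s\le24$, then $|a_k|\le1$, and the chain gives $F(\theta_T)\ge-3k-\frac32-\frac k2\ge-4k$. In both cases,

$$F(\theta_T)-F^*\ge0.6|F^*|\ge0.6\Delta.$$

Let $H$ be the event that every $v_j$ is hit by some query. A method that succeeds with probability $1/2$ must therefore have $P(H)\ge0.4$.

Suppose instead that $\Theta$ is independent of the frame. Given $\Theta$ and $v_1,\dots,v_{j-1}$, the vector $v_j$ is hit with probability at most $2Te^{-d/2500}\le e^{-d/5000}$. So $P_0(H)\le e^{-kd/5000}$.

The trajectory depends on the frame only through $F$. Equation 1 therefore gives $\mathcal I\ge0.4\,kd/5000-\log2\ge cd\kappa^{1/3}$. $\square$

### A.7 Lemma 3

The next lemma recovers a Gaussian average from samples that all share the same random offset.

**Lemma 3.** *Let $Z,Z'$ be independent standard Gaussians in $\mathbb R^d$, and let $Y=(Z+\sqrt{15}Z')/4$. For every integer $p\ge1$, there is a scalar weight $\omega(Z,Y)$ with $\mathbb E\,\omega^4\le(C(d+p))^{Cp}$ such that every Lipschitz $h:\mathbb R^d\to\mathbb R^d$ satisfies*

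$$\mathbb E\,\big\|\mathbb E[\omega\,h(Y)\mid Z]-\mathbb Eh(Y)\big\|^2\le4^{-p}\,\mathbb E\|h(Y)\|^2.$$

*Proof.* Let $\phi_t$ be the density of $\mathcal N(tZ,(1-t^2)I)$ at $Y$, and set

$$\omega=\sum_{i=0}^p\frac{(-1/4)^i}{i!}\,\frac{\partial_t^i\phi_t}{\phi_t}\bigg|_{t=1/4}.$$

Write $h=\sum_jh_j$ for the orthogonal decomposition of $h$ by Hermite degree. Mehler's formula states that

$$\mathbb E\big[h(tZ+\sqrt{1-t^2}Z')\mid Z\big]=\sum_jt^jh_j(Z).$$

Differentiating under the integral shows that $\mathbb E[\omega h(Y)\mid Z]$ is the degree-$p$ Taylor polynomial of this function at $t=1/4$, evaluated at $t=0$. It equals

$$\sum_j4^{-j}h_j(Z)\sum_{i=0}^p(-1)^i\binom ji.$$

The inner sum is $1$ for $j=0$, vanishes for $1\le j\le p$, and has magnitude at most $2^j$ otherwise. Orthogonality gives the error bound.

For the moment bound, let $\Lambda=d+\|Y\|^2+\|Z\|^2$. For complex $t$ with $|t-1/4|\le1/4$, we have $|\partial_t\log\phi_t|\le C\Lambda$. Cauchy's estimate on a circle of radius $1/(4\Lambda)$ gives $|\omega|\le C(p+1)\Lambda^p$. Finally, $\mathbb E\Lambda^{4p}\le(C(d+p))^{4p}$. $\square$

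### A.8 Proposition 4

*Proof.* Constants in this proof may depend on $\alpha$. We first describe a hidden run that moves little, and then implement it with little leakage.

**The hidden run.** Set

$$r^2=\frac{\alpha\Delta}{10M},\qquad s=\frac r{\sqrt d},\qquad\lambda=M\kappa^{-1/3},\qquad F_s(\theta)=\mathbb EF(\theta+sZ).$$

Then $F_s$ is $\mu$-strongly convex and $M$-smooth, and $F\le F_s\le F+\alpha\Delta/20$.

Let $\Phi(y)=\min_w\{F_s(w)+\frac\lambda2\|w-y\|^2\}$, and let $\pi(y)$ be the minimizing point. This Moreau envelope is $(\mu/2)$-strongly convex and $\lambda$-smooth, with $\nabla\Phi(y)=\lambda(y-\pi(y))$. Moreover, $\Phi^*=F_s^*$ and $\Phi(0)-\Phi^*\le2\Delta$.

Apply Equation 3 to $\Phi$ with exact gradients. By Lemma 2, $K=O(\kappa^{1/3})$ steps give $\Phi(x_K)-\Phi^*\le\alpha\Delta/20$. Redefine $y_K=x_K$, and put $D_t=\|y_t-\pi(y_t)\|$. Lemma 2 and the definition of $\Phi$ give

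$$\|y_t\|\le7\sqrt{\Delta/\mu},\qquad\sum_{t=0}^KD_t^2\le\frac{33\Delta}\lambda\le Cr^2\kappa^{1/3},\qquad F_s(\pi(y_K))\le F^*+\frac{\alpha\Delta}{10}.$$

To approximate $\pi(y_t)$, take $n$ gradient steps $w_{t,1},\dots,w_{t,n}$ of size $1/(2M)$ on its defining objective, starting from $w_{t,0}=y_t$.

After $j$ steps, the objective gap is at most $MD_t^2/j$. Each step lowers the objective by at least $M$ times its squared length, and the step lengths are nonincreasing. Applying these facts to the second half of the first $i$ steps gives $\|w_{t,i}-w_{t,i-1}\|\le4D_t/i$. With $H_n=\sum_{i\le n}1/i$, it follows that

$$\sum_{t=0}^K\sum_{i=1}^ni\,\|w_{t,i}-w_{t,i-1}\|^2\le Cr^2\kappa^{1/3}H_n. \tag{8}$$

**Tolerance to errors.** Now use $w_{t,n}$ in place of $\pi(y_t)$, and allow an error of norm at most $\nu$ in each evaluation of $\nabla F_s$. Let $\delta_t$ be the resulting deviation of $(x_t,z_t)$ from the exact run.

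An inner step is $(1-\frac\lambda{2M})$-Lipschitz in $w$ and $\frac\lambda{2M}$-Lipschitz in $y$. Hence the inner iterates deviate by at most $\delta_t+n\nu/M$, and

$$\delta_{t+1}\le C\kappa\big(\delta_t+n\nu/M+e^{-n\lambda/(2M)}D_t\big).$$

Choose $n=\lceil C_1\kappa\rceil$ and $\nu=Mre^{-C_1\kappa}$ for a large constant $C_1$. Since $(C\kappa)^K\le e^{O(\kappa^{2/3})}$, all deviations are at most $r/(100n\sqrt{K+1})$. The same bound holds for the distance from $w_{K,n}$ to the exact $\pi(y_K)$.

Consequently, Equation 8 still holds with a larger constant, $\|y_t\|\le R:=8\sqrt{\Delta/\mu}$, and $F(w_{K,n})\le F^*+\alpha\Delta/9$. The method will abort the hidden run before either of the first two bounds is violated. These two bounds also imply $\|w_{t,i}\|\le C\kappa r$.

**The queries.** Let $\sigma^2=s^2/(16(1+H_n))$. As the hidden run proceeds, the method forms the messages

$$m_{t,0}=y_t+\mathcal N(0,\sigma^2I),\qquad m_{t,i}=w_{t,i}-w_{t,i-1}+\mathcal N\big(0,(\sigma^2/i)I\big).$$

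After an abort, the messages consist of the noise alone. Let $\tilde w_{t,i}$ be $\sum_{j\le i}m_{t,j}$ plus independent Gaussian noise, whose variance is chosen so that

$$\tilde w_{t,i}=w_{t,i}+sZ_{t,i}/4$$

with $Z_{t,i}$ standard Gaussian.

To estimate $\nabla F_s(w_{t,i})$, the method queries $n'$ points $\tilde w_{t,i}+\sqrt{15}\,sZ'/4$, each with a fresh $Z'$. It averages their gradients with the weights from Lemma 3. It then adds a dither $\mathcal N(0,\varsigma^2I)$, where $\varsigma^2=\nu^2/(100dn(K+1))$. The output is $\tilde w_{K,n}$.

**Utility.** Consider an ideal process in which each weighted average is replaced by the exact $\nabla F_s(w_{t,i})$ before the dither is added.

By Markov's inequality, all dithers have norm at most $\nu$ with probability $0.99$, and then the run does not abort. On this event, smoothness bounds the expected excess risk of the output by $\alpha\Delta/9+Mr^2/32\le\alpha\Delta/8$. So the ideal process succeeds with probability at least $0.86$.

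In the ideal process, $w_{t,i}$ is independent of $Z_{t,i}$. We may thus apply Lemma 3 to $h(Y)=\nabla F(w_{t,i}+sY)$, which satisfies $\mathbb E\|h\|^4\le(C\kappa Mr)^4$. By the lemma and the Cauchy–Schwarz inequality, the weighted average has mean squared error at most

$$(C\kappa Mr)^2\Big(4^{-p}+\frac{(C(d+p))^{Cp}}{n'}\Big).$$

For suitable $p=O(\kappa+\log d)$ and $n'=(\kappa d)^{O(\kappa+\log d)}$, this is at most $10^{-3}\varsigma^2/(n(K+1))$.

The two processes differ only in the means of the dithered estimates. By the chain rule, the divergence of the ideal process from the real one is at most $10^{-3}$. Pinsker's inequality shows that the real method succeeds with probability at least $3/4$. It makes $T=(K+1)nn'+1$ queries.

**Leakage.** The trajectory is a function of the messages and of auxiliary randomness that is independent of $F$. Given $F$ and all randomness other than the message noise, each message is Gaussian with a mean determined by the earlier messages.

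Compare them with independent reference messages, distributed as $\mathcal N(0,(\sigma^2+R^2/d)I)$ for $i=0$ and as $\mathcal N(0,(\sigma^2/i)I)$ otherwise. Mutual information is at most the expected divergence from any fixed reference law. The chain rule, the bound $\|y_t\|\le R$ and Equation 8 therefore give

$$\mathcal I\le(K+1)\frac d2\log\Big(1+\frac{R^2}{d\sigma^2}\Big)+\frac{Cr^2\kappa^{1/3}H_n}{2\sigma^2}\le Cd\,\kappa^{1/3}\log^2\kappa.\qquad\square$$
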